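\documentclass[reprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hb}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Ongoing asymmetric plasticity turns forward replay into\\ bidirectional replay in a one-mode delayed ring model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hippocampal sequences are replayed in both temporal orders, and reverse replay is usually attributed to temporally symmetric plasticity. A recent delayed neural field shows that weights learned by an asymmetric rule can also carry reverse replay, when the weights are frozen and a reversed cue is supplied. We ask what happens if plasticity stays on and the cue has no direction.
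We work in the one-mode reduction of that field, with a kernel of fixed norm, slow learning, and long replay events that each start from a stationary bump. For every positive delay, we prove that differential Hebbian learning and antisymmetric exponential timing rules accelerate forward replay until, apart from an exact tie, a reverse event appears. With small synaptic noise, each direction then takes close to half of all events, at a speed set only by the delay and the rate time constant. For the differential rule and delays below 3.57 time constants, the directions alternate forever without noise. Symmetric rules with a positive Fourier transform bring replay to a halt instead.
The proof rests on a global convergence theorem that identifies the wave selected by a localized cue. For fields with arbitrary weights and monotone gain, we also show that replay by finitely many kinds of traveling waves can leave the weights stationary under the differential rule only if both directions occur.
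\end{abstract}
\maketitle

\section{Introduction}

After an animal runs along a track, hippocampal place cells fire again in the experienced order and in the opposite order~\cite{foster}. A temporally asymmetric learning rule strengthens connections along the experienced direction, so models of reverse replay have commonly relied on symmetric rules~\cite{haga,ecker}.

Reich, Cook, Obermayer and Aceituno~\cite{reich} showed that transmission delays offer an alternative. On a ring, one asymmetric kernel supports traveling waves of several speeds and both directions. Two questions remain open in their account. The first is which wave the circuit selects. Their simulations enter reverse replay through a time-reversed stimulus, so the reversed order is supplied from outside. The second is what replay does to the memory. Their analysis freezes the weights, although replay is thought to matter because it changes them.

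In this study, we answer both questions in the one-mode reduction of their field. We first prove that a stationary or nearly stationary cue converges to the slowest wave whenever that wave is unique (Theorem~\ref{thm:select}). For the parameters of Ref.~\cite{reich}, this is forward replay.

We then let the synapses learn slowly, at fixed kernel norm, during a sequence of long events. An explicit sign condition on the learning window determines the outcome. Under the standard antisymmetric rules, each forward event pushes the kernel further ahead, until it passes the opposite side of the ring and the next event runs backwards. Reverse events push it back. The circuit thus becomes bidirectional without ever receiving a reversed input, and it stays so under a slope condition or with small synaptic noise (Theorem~\ref{thm:main}). Under the standard symmetric rules, replay slows to a stop (Theorem~\ref{thm:halt}). In this model, the usual roles of symmetric and asymmetric plasticity are therefore exchanged.

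One part of the picture needs neither the reduction nor the ring. Under the differential Hebbian rule, a finite repertoire of traveling waves that all move in the same direction cannot keep the weights stationary (Theorem~\ref{thm:sum}).

\section{Neural Field Model and Ongoing Learning}

In this section, we define the model and derive a constraint on stationary weights. Time is measured in units of the rate time constant $\tau_r$, and $\tau=\tau_d/\tau_r>0$ is the transmission delay.

\subsection{Activity and plasticity}

The field of Ref.~\cite{reich}, on a ring of length $2\pi$, is
\begin{gather}
\partial_t r=-r+\sigma(u),\label{eq:field}\\
u(x,t)=\int_0^{2\pi}\mathrm{w}(x-x')\,r(x',t-\tau)\,dx',\nonumber
\end{gather}
with a Heaviside function $\sigma$. The one-mode reduction keeps the fundamental harmonic of the kernel, $\mathrm{w}(x)=\rho\cos(x-\theta)$. The driven cells then fill a half circle, and
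\[
z(t)=\frac12\int_0^{2\pi} r(x,t)e^{ix}dx=a(t)e^{i\phi(t)}
\]
obeys the closed equation
\begin{equation}
\dot z(t)=-z(t)+e^{i\theta}N\big(z(t-\tau)\big),\label{eq:z}
\end{equation}
where $N(z)=z/|z|$ and $N(0)=0$. The bump is centered at $\phi$, and forward means $\dot\phi>0$. The bound $|z|\le1$ is preserved. Up to scale and orientation, Eq.~\eqref{eq:z} is the reduced system of Ref.~\cite{reich} with its skewness correction set to zero.

Let $\chi(\nu)=\nu\tau+\arctan\nu$. For real $\theta$, define
\[
\omega_\theta=\chi^{-1}(\theta),\qquad a_\theta=(1+\omega_\theta^2)^{-1/2}.
\]
The waves $z=a_\theta e^{i(\omega_\theta t+\phi_0)}$ solve Eq.~\eqref{eq:z}. Their histories form a circle $\W_\theta$ in $C([-\tau,0],\mathbb{C})$, and we write $z_t$ for the history of $z$ at time $t$. The same kernel carries all the waves $\W_{\theta+2\pi k}$, $k\in\mathbb{Z}$. For $|\theta|<\pi$, the slowest of them is $\W_\theta$.

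We allow a general pairwise learning rule. Its fundamental harmonic is
\begin{align}
\Hb(t)={}&\alpha\,\dot z(t)\,\overline{z(t-\tau)}\nonumber\\
&+\int z(t-s_-)\,\overline{z(t-\tau-s_+)}\,L(ds),\label{eq:H}
\end{align}
where $s_\pm=\max(\pm s,0)$. Here $s$ is the lag of postsynaptic activity behind presynaptic arrival, $\alpha$ is real, and the window $L$ is a finite signed measure with a finite first absolute moment. The differential Hebbian rule of Ref.~\cite{reich} has $\alpha=1$ and $L=0$.

The kernel coefficient $w=\rho e^{i\theta}$ follows $\dot w=\epsilon(\Hb-\gamma w)$. Its modulus does not enter Eq.~\eqref{eq:z}. We let the homeostatic factor $\gamma$ adjust so that $\rho=1$, which leaves
\begin{equation}
\dot\theta=\epsilon\im\big(e^{-i\theta}\Hb\big).\label{eq:theta}
\end{equation}
A constant $\gamma$ is considered in Sec.~\ref{sec:robust}. Equations~\eqref{eq:z} and~\eqref{eq:theta} are uniquely solvable one delay interval at a time, and $|\Hb|\le M:=3|\alpha|+\|L\|$.

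On the wave $\W_\theta$, we have $\Hb=a_\theta^2e^{i\omega_\theta\tau}\hat L(\omega_\theta)$, where $\hat L(\omega)=i\alpha\omega+\int e^{i\omega s}L(ds)$. The right side of Eq.~\eqref{eq:theta} is then $\epsilon V(\theta)$, with
\begin{equation}
V(\theta)=a_\theta^3\,\im\big[(1-i\omega_\theta)\hat L(\omega_\theta)\big].\label{eq:V}
\end{equation}
The drift $V$ is odd and continuously differentiable on $\mathbb{R}$, and $|V|\le M$. We write $\Phi_s$ for the flow of $\theta'=V(\theta)$.

\subsection{Replay events}

Fix $a_{\min}\in(0,1]$. A \emph{cue} is a continuous history with $a_{\min}\le|z|\le1$ on $[-\tau,0]$. Its \emph{spread} $\ell$ is the range of its continuous phase, and it is \emph{stationary} if $\ell=0$. A stationary cue has a position but no direction. Such a history also arises without any stimulus if the recurrent drive pauses for one delay, since $z$ then decays along a ray.

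An \emph{event} is a solution of Eqs.~\eqref{eq:z} and~\eqref{eq:theta} on $[0,D]$ that starts from a stationary cue. Activity before the cue enters only through Eq.~\eqref{eq:H} and may be any measurable function with $|z|\le1$. Events are numbered $n=0,1,\dots$, and their cues may differ. Event $n$ starts with the kernel phase $\theta_n$ left by its predecessor. The amount of learning per event is $h=\epsilon D$.

We call an event an \emph{$\eta$-replay at speed $\omega$} if
\[
|\dot\phi(t)-\omega|\le\eta,\qquad \big|a(t)-(1+\omega^2)^{-1/2}\big|\le\eta
\]
for $\eta D\le t\le D$. After a short transient, such an event is close to a traveling wave.

Differential Hebbian learning of a stimulus with period $T$ gives the initial phase $\theta_0=\pi/2+2\pi\tau_d/T$~\cite{reich}. This lies in $(0,\pi)$ when $\tau_d<T/4$.

\subsection{Stationary weights}

In this subsection only, we drop the reduction and the ring. Let $\sigma:\mathbb{R}\to\mathbb{R}$ in Eq.~\eqref{eq:field} be any nondecreasing function, and let $u(x,t)=\langle W(x),P(t)\rangle$. Here $W(x)$ is the vector of weights onto position $x$ and $P(t)$ is a bounded vector of presynaptic signals, both in a real Hilbert space. For example, $P(t)=r(\cdot,t-\tau)$.

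Suppose that, on some interval of positions, replay consists of finitely many kinds of traveling waves,
\[
r=R_j(t-x/c_j),\quad u=U_j(t-x/c_j),\quad c_j\ne0,
\]
with $U_j\in C^1$ and $R_j$ nonconstant. Each wave is either periodic or a pulse. For a pulse, we require that $U_j'$ is bounded, that $U_j'$ and $R_j'$ are integrable, and that $U_j$ and $R_j$ each have equal limits at $\pm\infty$. We write $\oint$ for the integral over one period or over the whole line.

If wave $j$ passes $n_j>0$ times per unit time, the averaged differential rule with constant decay $\gamma$ is stationary when
\begin{equation}
\gamma W(x)=\sum_j n_j\oint R_j'(t-x/c_j)\,P_j(t)\,dt.\label{eq:stat}
\end{equation}

\begin{theorem}\label{thm:sum}
In this setting, each $Q_j=\oint U_jR_j'\,dt$ is positive, and Eq.~\eqref{eq:stat} implies
\[
\sum_j \frac{n_jQ_j}{c_j}=0.
\]
Hence, if any wave is replayed, waves of both directions are.
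\end{theorem}

\begin{proof}
Pairing Eq.~\eqref{eq:stat} with $W(x')$ gives
\[
\gamma\langle W(x),W(x')\rangle=\sum_jn_j\oint R_j'(t)\,U_j\Big(t-\frac{x'-x}{c_j}\Big)dt.
\]
The left side is symmetric in $x$ and $x'$, so the right side is even in $x'-x$. Its derivative at zero vanishes, that is, $\sum_jn_jc_j^{-1}\oint R_j'U_j'=0$. Dropping the index, we have
\[
\oint R'U'=\oint\big(\sigma(U)-R\big)U'=-\oint RU'=Q.
\]

To see that $Q>0$, let $[u_-,u_+]$ contain the range of $U$. Let $\psi(r)$ be the supremum of $\{u\in[u_-,u_+]:\sigma(u)\le r\}$, or $u_-$ if this set is empty. Since $R'=\sigma(U)-R$, we have $(U-\psi(R))R'\ge0$. The integral of this expression is $Q$, because $\oint\psi(R)R'=0$.

If $Q=0$, then $U=\psi(R)$ at almost every time with $R'\ne0$. Therefore $R'^2=[\sigma(\psi(R))-R]R'$ almost everywhere. The right side integrates to zero, so $R$ is constant, a contradiction.
\end{proof}

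Theorem~\ref{thm:sum} does not say that learning reaches a bidirectional state. To prove this in the reduced model, we first need to know what a single event does.

\section{Replay Selection}

In this section, the kernel is frozen. A stationary cue can be far from every wave, so local stability does not determine its fate.

\begin{theorem}\label{thm:select}
Let $\tau>0$ and $\kappa\in(0,\pi)$. For every $\theta$ and every cue of spread $\ell$ with $|\theta|+2\ell\le\pi-\kappa$, the solution of Eq.~\eqref{eq:z} satisfies
\[
|z(t)|\ge c,\qquad \dist(z_t,\W_\theta)\le Ce^{-\mu t}\qquad(t\ge0).
\]
The positive constants $c$, $C$ and $\mu$ depend only on $\tau$, $\kappa$ and $a_{\min}$.
\end{theorem}

The proof compares two averages of the amplitude. A spectral inequality shows that its arithmetic mean is at most $a_\theta$. Monotone rotation then shows that its geometric mean can be this small only on the wave itself.

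By complex conjugation, we may assume $\theta\ge0$. While $z\neq0$, Eq.~\eqref{eq:z} reads
\begin{gather}
\dot a=-a+\cos\delta,\qquad a\dot\phi=\sin\delta,\label{eq:polar}\\
\delta(t)=\theta+\phi(t-\tau)-\phi(t).\nonumber
\end{gather}

\subsection{Confinement}

\begin{lemma}\label{lem:confine}
Under the hypotheses of Theorem~\ref{thm:select}, we have $a\ge c>0$, and the distance of $\delta(t)$ from $[0,\theta]$ tends to zero. Both statements are uniform in $\theta$ and in the cue.
\end{lemma}

\begin{proof}
Consider the maximal interval on which $a>0$ and $|\delta|<\pi$. There $b=\sin\delta/(a\delta)$, read as $1/a$ at $\delta=0$, is positive, and
\[
\dot\phi(t)=b(t)\,[\theta+\phi(t-\tau)-\phi(t)].
\]
Treat $b$ as given and write $\phi=\phi_1+\phi_2$. Here $\phi_1$ solves this equation with zero history, while $\phi_2$ solves it with $\theta$ replaced by $0$ and with the history of the cue.

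The function $\delta_1=\theta+\phi_1(t-\tau)-\phi_1(t)$ satisfies $\delta_1(0)=\theta$ and $\dot\delta_1=-b\delta_1+\dot\phi_1(t-\tau)$. Induction over delay intervals gives $\delta_1\ge0$. Hence $\phi_1$ is nondecreasing, and $\delta_1\le\theta$. The function $\phi_2$ moves toward one of its earlier values, so it never leaves the range of its history. It follows that $-\ell\le\delta\le\theta+\ell$, and that $\phi(t)-\phi(s)<\pi$ for $t-\tau\le s\le t$.

With $\lambda=\tan(\theta/2)$, Eq.~\eqref{eq:polar} gives
\[
\frac{d}{dt}\big(ae^{t+\lambda\phi}\big)=e^{t+\lambda\phi}\,\frac{\cos(\delta-\theta/2)}{\cos(\theta/2)}\ge e^{t+\lambda\phi}\sin\frac\kappa2.
\]
Integrating over the last $t'=\min(t,\tau)$ time units yields
\[
a(t)\ge e^{-\lambda\pi}\Big[a(t-t')e^{-t'}+(1-e^{-t'})\sin\frac\kappa2\Big].
\]
Thus $a\ge c$, the maximal interval is $[0,\infty)$, and $b\le1/c$.

Finally, suppose that $m_-\le\phi_2\le m_+$ on $[t-\tau,t]$. The quantities $m_+-\phi_2$ and $\phi_2-m_-$ then decay at a rate of at most $1/c$. On $[t,t+\tau]$, the range of $\phi_2$ is therefore at most $(1-e^{-\tau/c})(m_+-m_-)$. So $\delta-\delta_1\to0$ uniformly.
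\end{proof}

\subsection{Two means of the amplitude}

Fix $\theta\in[0,\pi)$ and $c>0$. Let $K$ be the set of solutions of Eq.~\eqref{eq:z} on all of $\mathbb{R}$ with $c\le a\le1$ and $0\le\delta\le\theta$. Since $|\dot z|\le2$, this set is compact under locally uniform convergence.

\begin{lemma}\label{lem:rigid}
Every probability measure on $K$ that is invariant under time shifts is concentrated on the waves $a_\theta e^{i(\omega_\theta t+\phi_0)}$.
\end{lemma}

\begin{proof}
For $\theta=0$, we have $\delta=0$, and Eq.~\eqref{eq:polar} gives the claim. Let $\theta>0$, put $\omega=\omega_\theta$, and write $\E$ for the expectation.

\emph{Step 1: the arithmetic mean.} The process $f=e^{i\phi}$ is stationary. By Bochner's theorem, $\E[f(t)\overline{f(0)}]=\int e^{i\nu t}m(d\nu)$ for a probability measure $m$. Set $A=\E a$ and $g(\nu)=\sqrt{1+\nu^2}$. Since
\[
z(0)=e^{i\theta}\int_0^\infty e^{-s}f(-\tau-s)\,ds
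\]
and $A=\E[z(0)\overline{f(0)}]$, we obtain
\[
\int\frac{e^{-i\chi(\nu)}}{g(\nu)}\,m(d\nu)=Ae^{-i\theta}.
\]
From $\E\dot a=0$, we also have
\[
\int\cos(\theta-\nu\tau)\,m(d\nu)=\E\cos\delta=A.
\]
Now consider the test function
\begin{equation}
\Pi(\nu)=\frac{\cos(\Theta-\chi(\nu))}{g(\nu)}+\beta\cos(\theta-\nu\tau).\label{eq:Pi}
\end{equation}
With $B=\cos(\Theta-\theta)+\beta$, it satisfies $\int\Pi\,dm=AB$ and $\Pi(\omega)=a_\theta B$. Appendix~\ref{app:freq} provides $\Theta$ and $\beta$ for which $B>0$ and $\Pi$ has a global maximum at $\omega$. Hence $A\le a_\theta$, and so
\begin{equation}
\bar a:=\exp\E\log a\le a_\theta.\label{eq:GM}
\end{equation}

\emph{Step 2: strict rotation.} On $K$ we have $\dot\phi\ge0$, so $\dot\delta\ge-\delta/c$. If $\delta$ vanished at some time, it would vanish at all earlier times. Then $\phi$ would be constant there, giving $\delta=\theta$, a contradiction.

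By compactness, $\delta$ and $\dot\phi$ therefore have positive lower bounds on $K$. The increment $\Delta_s=\phi(s)-\phi(0)$ lies in $(0,\theta)$ for $0<s\le\tau$, and it is bounded away from both endpoints when $s$ is bounded away from zero. This justifies the differentiations below.

\emph{Step 3: the geometric mean.} Define
\begin{align*}
y(s)&=\exp\E\log\sin\Delta_s,\\
\tilde y(s)&=\exp\E\log\sin(\theta-\Delta_s),
\end{align*}
with $y(0)=0$ and $\tilde y(0)=\sin\theta$. Consider also
\begin{align*}
Y(s)&=\im\big[z(s)e^{-i\phi(0)}\big]=a(s)\sin\Delta_s,\\
\tilde Y(s)&=\im\big[e^{i(\theta+\phi(0))}\overline{z(s)}\big]=a(s)\sin(\theta-\Delta_s).
\end{align*}
Equation~\eqref{eq:z} gives
\[
Y'+Y=\sin(\theta-\Gamma),\qquad \tilde Y'+\tilde Y=\sin\Gamma,
\]
where $\Gamma=\phi(0)-\phi(s-\tau)$ has the same law as $\Delta_{\tau-s}$. We divide the first equation by $Y$, take expectations, and use $\E X\ge\exp\E\log X$:
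\[
\frac{y'(s)}{y(s)}+1=\E\,\frac{\sin(\theta-\Gamma)}{Y(s)}\ge\frac{\tilde y(\tau-s)}{\bar a\,y(s)}.
\]
The second equation is treated in the same way. With Eq.~\eqref{eq:GM}, integration gives
\begin{subequations}\label{eq:comp}
\begin{align}
y(s)&\ge \frac1{a_\theta}\int_0^s e^{s'-s}\,\tilde y(\tau-s')\,ds',\label{eq:compa}\\
\tilde y(s)&\ge e^{-s}\sin\theta+\frac1{a_\theta}\int_0^s e^{s'-s}\,y(\tau-s')\,ds'.\label{eq:compb}
\end{align}
\end{subequations}
The wave values $y_*(s)=\sin\omega s$ and $\tilde y_*(s)=\sin(\theta-\omega s)$ satisfy Eqs.~\eqref{eq:comp} with equality.

Let $q$ be the largest number in $[0,1]$ with $y\ge qy_*$ on $[0,\tau]$. Equation~\eqref{eq:compb} gives
\[
\tilde y(s)\ge q\tilde y_*(s)+(1-q)e^{-s}\sin\theta\ge q'\tilde y_*(s),
\]
where $q'=q+(1-q)e^{-\tau}\sin\theta\le1$. Equation~\eqref{eq:compa} then gives $y\ge q'y_*$. Hence $q'\le q$, which forces $q=1$. We conclude that $y\ge y_*$ and $\tilde y\ge\tilde y_*$.

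\emph{Step 4: equality.} Let $\bar\omega=\E\dot\phi$, so that $\E\Delta_s=\bar\omega s$. Since $\log\sin$ is strictly concave on $(0,\pi)$, we have $\sin\omega s\le y(s)\le\sin\bar\omega s$. Taking $s$ small gives $\bar\omega\ge\omega$. Therefore $0<\theta-\bar\omega\tau\le\theta-\omega\tau=\arctan\omega$, and
\[
\tilde y_*(\tau)\le\tilde y(\tau)\le\sin(\theta-\bar\omega\tau)\le\tilde y_*(\tau).
\]
Equality in Jensen's inequality shows that $\delta(\tau)=\theta-\Delta_\tau$ equals $\arctan\omega$ almost surely. By stationarity and continuity, this holds at all times. The only bounded solution of Eq.~\eqref{eq:polar} is then $a=a_\theta$, $\dot\phi=\omega$.
\end{proof}

\subsection{Convergence}

We need local stability on a range of phases that extends beyond $\pi$. The following is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
For each $\tau>0$ there are $d_0,C_0,\mu>0$ with the following property. If $|\theta|\le21\pi/20$ and $\dist(z_0,\W_\theta)\le d_0$, then
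\[
\dist(z_t,\W_\theta)\le C_0e^{-\mu t}\dist(z_0,\W_\theta)\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
By Lemmas~\ref{lem:confine} and~\ref{lem:local}, it suffices to show that all the solutions come within $d_0$ of $\W_\theta$ by a common time. Otherwise, for each $j$ there is an admissible solution that stays farther than $d_0$ from its wave on $[0,2j]$. Shift it by $j$ and pass to a subsequence along which the phases and the solutions converge.

By Lemma~\ref{lem:confine}, the limit belongs to $K$. Its distance from $\W_\theta$ is at least $d_0$ at all times. The elements of $K$ with this property form a nonempty compact invariant set, which carries an invariant probability measure by the Krylov--Bogolyubov theorem. This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\section{Replay under Ongoing Plasticity}

In this section, we follow the kernel through a sequence of events. Throughout, the tolerance $\eta$ is chosen first, then the learning per event $h$, and finally the duration $D$, with $\epsilon=h/D$.

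\begin{theorem}\label{thm:main}
Let $\tau>0$ and $\theta_0\in(0,\pi)$. Assume that $V>0$ on $[\theta_0,\pi]$, and set
\[
s_*=\int_{\theta_0}^{\pi}\frac{d\theta}{V(\theta)},\qquad n_*=\lceil s_*/h\rceil.
\]
For every $\eta>0$ and every sufficiently small $h>0$, the following statements hold.

(a) Suppose that $s_*/h$ is not an integer and that $D$ is large enough. Then each event $n<n_*$ is an $\eta$-replay at the forward speed $\omega_{\Phi_{nh}(\theta_0)}$, which increases with $n$. Event $n_*$ is an $\eta$-replay at the reverse speed $-\omega_\pi$.

(b) Suppose in addition that $V'(\pi)<0$. Then, for $D$ large enough, every event $n\ge n_*$ is an $\eta$-replay at speed $(-1)^{n-n_*+1}\omega_\pi$.

(c) Make no assumption on $s_*/h$ or $V'(\pi)$. Instead, fix any $\xi\in(0,h^2]$, and after each event add to $\theta$ a kick that is uniform on $[-\xi,\xi]$ and independent of the past. Then, for $D$ large enough, almost surely the $\eta$-replays at speed $\omega_\pi$ and those at speed $-\omega_\pi$ each have lower asymptotic frequency at least $1/2-\eta$.
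\end{theorem}

When the drift is negative before $\theta$ reaches $\pi$, the outcome is different.

\begin{theorem}\label{thm:halt}
Let $\tau>0$, $\theta_0\in(0,\pi)$ and $\eta>0$. Take $h$ small enough and then $D$ large enough, with no kicks.

(a) If $V<0$ on $(0,\theta_0]$, all but finitely many events are $\eta$-replays at speed zero.

(b) If $V(\theta')>0>V(\theta'')$ for some $0<\theta'\le\theta_0\le\theta''<\pi$, every event is an $\eta$-replay at a forward speed in $[\omega_{\theta'},\omega_{\theta''}]$.
\end{theorem}

\subsection{A single event}

\begin{lemma}\label{lem:event}
Fix $h>0$ with $Mh\le\pi/20$, and fix $\kappa,\zeta>0$. For $D$ large enough, every event with $|\theta(0)|\le\pi-\kappa$ satisfies
\begin{align*}
|\theta(t)-\Phi_{\epsilon t}(\theta(0))|&\le\zeta&&(0\le t\le D),\\
\dist(z_t,\W_{\theta(t)})&\le\zeta&&(\zeta D\le t\le D).
\end{align*}
\end{lemma}

\begin{proof}
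We have $|\dot\theta|\le M\epsilon$, so $|\theta(t)|\le21\pi/20$ throughout the event. Put $d(t)=\dist(z_t,\W_{\theta(t)})$. Decrease $d_0$ if necessary, so that the solutions in Lemma~\ref{lem:local} stay uniformly away from $z=0$.

Let $z^*$ be the solution with $\theta$ frozen at $\theta(0)$. By Theorem~\ref{thm:select}, it satisfies $|z^*|\ge c$ and is within $d_0/2$ of its wave at a time $t_0$ that is independent of the event. Since $|N(z)-N(z^*)|\le2|z-z^*|/|z^*|$, induction over delay intervals gives $|z-z^*|=O(\epsilon)$ on $[0,t_0]$. Hence $d(t_0)\le d_0$ for large $D$.

Choose $t_1>0$ with $C_0e^{-\mu t_1}\le1/2$, and repeat this comparison on successive intervals of length $t_1$. Lemma~\ref{lem:local} gives $d(t+t_1)\le d(t)/2+O(\epsilon)$, and the bound $C_0d(t)+O(\epsilon)$ in between. Therefore
\begin{equation}
d(t)=O\big(2^{-t/t_1}+\epsilon\big).\label{eq:track}
\end{equation}
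This proves the second claim.

By Eq.~\eqref{eq:z}, we also have $\dot z=i\omega_{\theta(t)}z+O(d(t))$. On any window of fixed length that ends at a time $t\ge\sqrt D$, the activity is thus uniformly close to a wave of $\W_{\theta(t)}$ as $D\to\infty$. Since $L$ has finite mass, $\dot\theta/\epsilon-V(\theta)\to0$ uniformly on $[\sqrt D,D]$. The initial interval changes $\theta$ by at most $Mh/\sqrt D$. Gronwall's inequality in the slow time $\epsilon t$ gives the first claim.
\end{proof}

Within an event, $\theta$ changes by at most $Mh$. For $h$ small in terms of $\eta$ and for $D$ large, every event covered by Lemma~\ref{lem:event} is therefore an $\eta/2$-replay at speed $\omega_{\theta(0)}$.

A forward event keeps running forward when $\theta$ passes $\pi$. The next event, however, starts from a stationary cue. It is governed by the representative $\theta-2\pi\in(-\pi,0)$ and runs in reverse.

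\subsection{Sequences of events}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The points $\Phi_{nh}(\theta_0)$ lie in $[\theta_0,\pi)$ for $n<n_*$, and in $(\pi,\pi+Mh]$ for $n=n_*$. By finitely many applications of Lemma~\ref{lem:event}, $\theta_n\to\Phi_{nh}(\theta_0)$ for all $n\le n_*$ as $D\to\infty$. This gives the forward events. For event $n_*$, we apply the lemma to $\theta_{n_*}-2\pi$, whose speed is $-\omega_\pi+O(h)$.

(b) Define $F(x)=\Phi_h(\pi-x)-\pi$. Since $V$ is odd, Lemma~\ref{lem:event} shows that an event carries the phase $\pi\mp x$ to $\pi\pm F(x)$. The error tends to zero with increasing $D$, uniformly for $x\in[\kappa,\pi]$.

Let $x_+=F(0)\in(0,Mh]$. For small $h$, we have $V'<0$ within distance $2Mh$ of $\pi$. On $[0,x_+]$, it follows that
\[
F'(x)=-\exp\int_0^hV'\big(\Phi_s(\pi-x)\big)ds\in(-1,0).
\]
Hence $F(x_+)>0$. The number $x_*=\Phi_{n_*h}(\theta_0)-\pi$ lies in $(0,x_+)$.

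Choose $0<\kappa<\min\{x_*,F(x_+)\}$, and then choose $x'$ with $\max\{x_*,F(\kappa)\}<x'<x_+$. The interval $I=[\kappa,x']$ contains $x_*$ in its interior. Its image lies in $[F(x_+),F(\kappa)]$, which is also in the interior of $I$. For large $D$, the error is smaller than these margins. By induction, $|\theta_n-\pi|\in I$ for all $n\ge n_*$, and $\theta_n-\pi$ changes sign at every event.

(c) Put $x_n=\theta_n-\pi$, and apply Lemma~\ref{lem:event} with $\kappa=h\xi$ and $\zeta\le h^2$. Call event $n$ \emph{undecided} if $|x_n|<\kappa$. Every event has $|x_{n+1}-x_n|\le Mh+h^2$. A decided event with $|x_n|\le\pi-\theta_0$ has
\[
x_{n+1}-x_n=-\sgn(x_n)\,hV(\pi-|x_n|)+O(h^2),
\]
with a constant independent of $h$ and $\xi$.

Since $V$ has a positive minimum on $[\theta_0,\pi]$, the sequence enters the interval $|x|\le(M+1)h$ after finitely many events. Neither kind of event can take it out again. From then on, each decided event is an $\eta$-replay at speed $\pm\omega_\pi$ and changes $x$ by $\pm hV(\pi)+O(h^2)$, with the same sign.

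Among the next $n$ events, let $n_+$, $n_-$ and $n_0$ count the forward, reverse and undecided ones. Given everything before the preceding kick, an event is undecided with probability at most $\kappa/\xi=h$. The strong law for bounded martingale differences gives $\limsup n_0/n\le h$ almost surely.

Summing the increments of the bounded sequence $x$ yields
\[
hV(\pi)(n_+-n_-)=O(nh^2)+O(n_0h)+O(h).
\]
Thus $\limsup|n_+-n_-|/n=O(h)$. Together with $n_++n_-+n_0=n$, this proves the claim for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
In case (b), $\Phi_h$ maps $[\theta',\theta'']$ into its interior. By Lemma~\ref{lem:event}, all $\theta_n$ stay in this interval when $D$ is large.

In case (a), fix $\vartheta\in(0,\theta_0)$ so small that the wave $\W_\vartheta$ has speed below $\eta/2$ and amplitude above $1-\eta/2$. The map $\Phi_h$ sends $[-\vartheta,\vartheta]$ into its interior. For $\vartheta\le|\theta|\le\theta_0$, it lowers $|\theta|$ by at least a fixed positive amount. Both properties survive the error in Lemma~\ref{lem:event}. Hence $|\theta_n|\le\vartheta$ for all large $n$.
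\end{proof}

\subsection{Common learning rules}

The hypotheses can be read off from Eq.~\eqref{eq:V}.

For the differential Hebbian rule,
\[
V(\theta)=\frac{\omega_\theta}{(1+\omega_\theta^2)^{3/2}},
\]
so Theorem~\ref{thm:main} applies for every delay and every $\theta_0\in(0,\pi)$. The condition $V'(\pi)<0$ for strict alternation is $\omega_\pi^2>1/2$, or equivalently
\begin{equation}
\frac{\tau_d}{\tau_r}<\sqrt2\Big(\pi-\arctan\frac1{\sqrt2}\Big)\approx3.572.\label{eq:crit}
\end{equation}

The antisymmetric window $\sgn(s)e^{-|s|/b}$ has $\hat L=2i\omega b^2/(1+\omega^2b^2)$. Theorem~\ref{thm:main} applies for every width $b$.

A symmetric window with $\alpha=0$ has a real transform, and $V=-a_\theta^3\omega_\theta\hat L(\omega_\theta)$. If $\hat L>0$, as for Gaussian, two-sided exponential and instantaneous Hebbian windows, Theorem~\ref{thm:halt}(a) applies.

For the causal window $e^{-s/b}$ on $s>0$, the drift at $\theta>0$ has the sign of $b-1$. Theorem~\ref{thm:main} applies when the window is longer than the rate time constant, and Theorem~\ref{thm:halt}(a) applies when it is shorter.

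\section{Robustness}\label{sec:robust}

In this section, we relax two features of the model.

\subsection{Imperfect cues and inputs}

Suppose that the cues have spread at most $e_0$, and that a disturbance of modulus at most $e_0$ is added to Eq.~\eqref{eq:z}, with $|z|\le1$ retained. For $e_0\le\kappa/4$, Theorem~\ref{thm:select} covers these cues. Each comparison in the proof of Lemma~\ref{lem:event} then holds with $\epsilon+e_0$ in place of $\epsilon$, as does Eq.~\eqref{eq:track}.

The lemma, and with it Theorems~\ref{thm:main} and~\ref{thm:halt}, therefore hold for all sufficiently small $e_0$. The admissible size depends on the parameters chosen before $D$, but not on $D$ itself.

This includes small perturbations of the field~\eqref{eq:field}. Changing $u$ by at most $e_1$ at every point changes the driven set by a measure of at most $\pi e_1/|z(t-\tau)|$, and $|z|$ is bounded below during the comparisons. Sufficiently weak input noise, threshold heterogeneity and higher kernel harmonics are all of this kind.

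\subsection{Constant weight decay}

Take the differential rule with a constant $\gamma>0$, as in Ref.~\cite{reich}. The modulus $\rho$ then only rescales $\dot\theta$. While $\rho$ stays between positive constants, the proof of Lemma~\ref{lem:event} applies for small $h$, with $\Phi$ replaced by the planar flow
\[
\rho\,\theta'=V(\theta),\qquad\rho'=\omega_\theta V(\theta)-\gamma\rho.
\]
On $[\theta_0,21\pi/20]$, the function $\omega_\theta V$ has positive upper and lower bounds, and hence so does $\rho$. The phase therefore reaches $\pi$ at a finite slow time. Theorem~\ref{thm:main}(a) holds with this flow, and with this time in place of $s_*$. The first reversal thus does not depend on normalization. Parts (b) and (c) are proved only at fixed norm.

\section{Discussion}

In the reduced delayed ring, asymmetric plasticity is enough to generate reverse replay. A cell's rate lags its drive by the phase $\arctan\omega$. The antisymmetric rules above advance the learned phase by $\pi/2$, which exceeds this lag, so replay always rewrites the kernel ahead of its current position. On a ring, a kernel that has advanced by more than half a turn points backwards. The symmetric rules above leave the lag uncompensated, and the kernel retreats.

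\subsection{Relation to previous work}

The model, its family of waves, the characteristic equation and the Hopf frequency are due to Reich et al.~\cite{reich}. Parks and Kilpatrick~\cite{parks} found quantized speeds in delay-coupled rings, with reversals induced by pulsed input. Waves in both directions on a symmetric delayed ring appear in Ref.~\cite{roxin}, and the coexistence and stability of periodic orbits at long delays are treated in Refs.~\cite{yanchuk,sieber}. These analyses concern fixed couplings and local stability. Theorem~\ref{thm:select} determines the limit of an explicit class of initial histories at every delay.

Asymmetric timing rules are known to shorten response latencies~\cite{song}, and together with delays they can hold a network at a boundary between regimes~\cite{lubenov}. Plasticity during replay can destabilize a learned architecture~\cite{veliz}, or lock a wave into one direction~\cite{meessen}. Haga and Fukai~\cite{haga} study learning through reverse replay with a symmetric rule and short-term depression. Shimizu and Toyoizumi~\cite{shimizu} obtain reverse replay from optimized short-term plasticity. We know of no earlier proof that forward replay under a causal rule produces reverse replay.

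Several ideas in the proofs are borrowed. Step~1 of Lemma~\ref{lem:rigid} is a multiplier argument in the style of Popov~\cite{popov}. The inequality $Q\ge0$ in Theorem~\ref{thm:sum} is of Zames--Falb type~\cite{zames}. Step~3 draws on the positivity of exterior products for delay equations~\cite{mallet} and on Kingman's logarithmic convexity of Perron roots~\cite{kingman}.

\subsection{Biophysical relevance}

The terminal speed solves $\omega_\pi\tau+\arctan\omega_\pi=\pi$. It depends neither on the speed of the experience nor on which rule of Theorem~\ref{thm:main} is used.

The parameters of Ref.~\cite{reich} are $\tau_r=2$~ms, $\tau_d=5$~ms and $T=35$~ms. For these, $\omega_\pi\approx0.952$. Replay accelerates from about $2.04$ to about $2.65$ times the stimulus speed, at which point each cell oscillates at about $76$~Hz. Condition~\eqref{eq:crit} holds for delays up to about $7.1$~ms, so it includes this case.

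In the bidirectional state, the kernel is within $O(h)$ of $-\cos x$. An antisymmetric rule has then produced nearly symmetric connectivity. In this model, equal forward and reverse speeds are therefore no evidence for symmetric plasticity.

\subsection{Limitations}

Theorems~\ref{thm:select}--\ref{thm:halt} concern the one-mode model with a translation-invariant kernel. The tolerance in Sec.~\ref{sec:robust} is not quantified, so we have not shown that it covers the higher harmonics that an unrestricted rule would write. The required event duration is not explicit either, and biological events are short. Finally, the mechanism needs earlier forward events. It does not account for reverse replay that precedes all forward replay of an experience.

\appendix

\section{The frequency inequality}\label{app:freq}

Let $\theta\in(0,\pi)$ and $\omega=\omega_\theta$. We construct $\Theta$ and $\beta$ such that $B=\cos(\Theta-\theta)+\beta>0$ and the function $\Pi$ of Eq.~\eqref{eq:Pi} has a global maximum at $\omega$. Define
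\begin{gather*}
p(\nu)=-\frac{\cos\chi(\nu)}{g(\nu)}=\frac{\nu\sin\nu\tau-\cos\nu\tau}{1+\nu^2},\\
k(\nu)=\frac{\nu}{1+\tau g(\nu)^2}.
\end{gather*}
Then
\begin{equation}
p'=\frac{\chi'}{g}\,(\sin\chi+k\cos\chi).\label{eq:pprime}
\end{equation}
Put $\varphi=\arctan k(\omega)\in(0,\pi/2)$.

\textbf{Case 1: $\theta+\varphi\le\pi$.} Take $\Theta=\theta+\varphi$ and $\beta=0$, so that $B=\cos\varphi>0$. Regard $g$ as a function $G$ of $\chi$. Its derivative is
\[
G'=Gk=\frac{\nu/g}{\tau+g^{-2}},
\]
which is odd and increasing. Thus $G$ is even and convex. We must show that
\begin{equation}
G(\chi)\ge G_0\cos(\Theta-\chi),\qquad G_0=\frac{G(\theta)}{\cos\varphi}.\label{eq:case1}
\end{equation}

The difference of the two sides is convex on $|\chi-\Theta|\le\pi/2$. It vanishes together with its derivative at $\chi=\theta$. So Eq.~\eqref{eq:case1} holds on this interval.

In particular, $G(\Theta)\ge G_0$, which settles all $|\chi|\ge\Theta$. For $0\le\chi<\Theta-\pi/2$, the cosine is negative. For $-\Theta\le\chi<0$, we use $\cos(\Theta-\chi)\le\cos(\Theta-|\chi|)$ and the evenness of $G$.

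\textbf{Case 2: $\theta+\varphi>\pi$.} Here $\theta>\pi/2$, and $p'(\omega)<0$ by Eq.~\eqref{eq:pprime}. Take
\[
\Theta=\pi,\qquad\beta=\frac{-p'(\omega)}{\tau\sin(\theta-\omega\tau)}>0.
\]
Then $B>0$, $\Pi=p+\beta\cos(\theta-\nu\tau)$, and $\Pi'(\omega)=0$.

We first show that $p'/\sin\nu\tau$ is strictly decreasing on $(0,\pi/\tau)$. With $S=1+\nu^2$ and $v=1+\nu\cot\nu\tau$, differentiation gives
\[
\frac{p'}{\sin\nu\tau}=\frac{\tau v-1}{S}+\frac{2v}{S^2}.
\]
The partial fraction expansion of the cotangent reads
\[
v=1+\frac1\tau-\frac2\tau\sum_{j\ge1}\frac{S-1}{S_j-S},\qquad S_j=1+\frac{j^2\pi^2}{\tau^2}.
\]
Hence $v=v_0-\sum_{n\ge1}v_nS^n$ for $|S|<S_1$, where $v_n>0$ for all $n\ge1$. Evaluating $v$ and its derivative at $\nu=i$ gives
\[
v_0=1+\coth\tau,\qquad2v_1=\coth\tau-\frac{\tau}{\sinh^2\tau}.
\]
It follows that $\tau v_0-1-2v_1=v_0(\tau\coth\tau-1)>0$, and
\begin{align*}
\frac{p'}{\sin\nu\tau}={}&\frac{2v_0}{S^2}+\frac{v_0(\tau\coth\tau-1)}{S}\\
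&-\sum_{n\ge0}(\tau v_{n+1}+2v_{n+2})S^n.
\end{align*}
This expression is strictly decreasing in $S$, as claimed.

The function
\[
\frac{\Pi'}{\sin\nu\tau}=\frac{p'}{\sin\nu\tau}+\beta\tau(\sin\theta\cot\nu\tau-\cos\theta)
\]
is then strictly decreasing too. Therefore $\omega$ maximizes $\Pi$ on $[0,\pi/\tau]$.

Similarly, $p'$ is positive for small $\nu>0$ and has a single zero in $(0,\pi/\tau)$, at some $\nu_p<\omega$. This point maximizes $p$ on all of $\mathbb{R}$. Indeed, $p$ is even, $\omega_\pi<\pi/\tau$, and $p(\nu)\le1/g(\omega_\pi)=p(\omega_\pi)$ for $|\nu|\ge\omega_\pi$.

Now let $\nu$ be any real number, and choose $\nu'\in[0,\pi/\tau]$ with $\cos\nu'\tau=\cos\nu\tau$. Then $|\nu|\ge\nu'$ and $\cos(\theta-\nu\tau)\le\cos(\theta-\nu'\tau)$.

If $\nu'<\nu_p$, then $\cos(\theta-\nu'\tau)\le\cos(\theta-\nu_p\tau)$, because $\nu_p\tau<\theta<\pi$. Hence $\Pi(\nu)\le\Pi(\nu_p)\le\Pi(\omega)$.

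If $\nu'\ge\nu_p$, we use $p(\nu)\le Z(|\nu|)$, where
\begin{gather*}
Z(x)=\frac{x\sin\nu'\tau-\cos\nu'\tau}{1+x^2},\\
Z'(x)=\frac{\sin(\nu'\tau+2\arctan x)}{1+x^2}.
\end{gather*}
By Eq.~\eqref{eq:pprime}, $\chi(\nu_p)+\arctan k(\nu_p)$ is a positive multiple of $\pi$. Since $k(\nu_p)<\nu_p$, we get $\nu_p\tau+2\arctan\nu_p>\pi$. For $x\ge\nu'$, the argument of the sine in $Z'$ thus lies in $(\pi,2\pi)$. So $p(\nu)\le Z(\nu')=p(\nu')$, and $\Pi(\nu)\le\Pi(\nu')\le\Pi(\omega)$. \qed

\section{Local stability beyond half a turn}\label{app:local}

We prove Lemma~\ref{lem:local}. In the frame that rotates at $\omega=\omega_\theta$, the set $\W_\theta$ is a circle of equilibria of a smooth delay equation. Linearizing Eq.~\eqref{eq:polar} gives the characteristic equation of Ref.~\cite{reich},
\begin{equation}
(\lambda+1)^2+\omega^2=(\lambda+1+\omega^2)e^{-\lambda\tau}.\label{eq:char}
\end{equation}
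The root $\lambda=0$ is always simple, since the difference of the two sides has derivative $1+\tau(1+\omega^2)$ there. For $\omega=0$, it is the only root with $\re\lambda\ge0$. Roots in this half plane are bounded when $\omega$ is bounded. By continuity, it remains to exclude roots $i\Omega$ with $\Omega>0$ for $|\theta|\le21\pi/20$.

For such a root, comparing moduli in Eq.~\eqref{eq:char} gives $\Omega^2=2\omega^2-1$. Comparing arguments gives $\Omega\tau+\alpha_1-\alpha_2\in2\pi\mathbb{Z}$, where
\begin{align*}
\alpha_1&=\arg(1+\omega^2-\Omega^2+2i\Omega),\\
\alpha_2&=\arg(1+\omega^2+i\Omega).
\end{align*}
These angles satisfy $0<\alpha_2<\alpha_1\le2\arctan\Omega$. Moreover, $\Omega<\sqrt2|\omega|$, and $\chi$ is concave on $[0,\infty)$. Therefore
\[
0<\Omega\tau+\alpha_1-\alpha_2<\chi(\Omega)+\frac\pi2\le\sqrt2\,|\theta|+\frac\pi2<2\pi,
\]
a contradiction.

All roots except the simple root at zero thus have negative real part, and the zero root belongs to the tangent of $\W_\theta$. The linearized flow of a retarded equation decays exponentially on the spectral complement of its roots with $\re\lambda\ge0$~\cite{hale}. Hence, for each $\theta$, the flow over some fixed time halves the distance to $\W_\theta$ in a neighborhood of this circle. By smooth dependence on parameters, the same time and neighborhood size work for nearby $\theta$. Compactness of $[-21\pi/20,21\pi/20]$ gives uniform constants. \qed

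\end{document}
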